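\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Shifted Dissection Lasso for Sparse Regression\\ under Arbitrarily Strong Spatial Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast rates for the lasso and its structured variants rest on restricted strong convexity, which breaks down when nearby features are almost collinear, as voxels in a brain image are. We show that spatial structure can replace this assumption. Suppose that the correlation graph of the $p$ features is planar, or that the features lie on a two dimensional grid and distant regions interact with low rank. Then a convex program, built in polynomial time, attains prediction error $\sigma^2 s\,\mathrm{polylog}(p)/n$ from $n$ samples for every $s$-sparse coefficient vector. This is the minimax rate up to logarithms. No eigenvalue of the covariance enters, and the support and coefficients are arbitrary. On a $d$-dimensional grid, $s$ is replaced by $s^{d-1}$. The proof shows that every such covariance has an approximate square root with exactly sparse columns, obtained from randomly shifted blocks of features. The covariance can be estimated from unlabeled data, or from the regression sample itself when its range is finite.
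\end{abstract}

\section{Introduction}
\label{sec:intro}

Structured sparsity is most useful when features come with a notion of similarity. The sparse overlapping sets lasso (SOSlasso) of Rao, Cox, Nowak and Rogers \cite{sos} uses this idea for fMRI, grouping voxels into overlapping, shifted blocks. Its error bound assumes restricted strong convexity (RSC) \cite{Mest}. However, features that are similar are usually also correlated, and strong correlation destroys RSC. The guarantee is therefore weakest for the kind of data that motivates the method.

The obstacle is computational. Exhaustive search attains prediction error $O(\sigma^2 s\log p/n)$ whatever the correlations \cite{minimax}. For general designs, no efficient method with a comparable guarantee is known, and finding a good \emph{sparse} predictor is hard under complexity assumptions \cite{zwj,fkt,lmw}.

This paper removes the obstacle for spatial data. We construct a regularizer from the covariance $\Sigma$ of the features and a randomly shifted hierarchy of blocks, and call the resulting program the \emph{shifted dissection lasso} (SDlasso). If the graph of nonzero entries of $\Sigma$ is planar, its prediction error is
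\[
O\big(\sigma^2 s\log^4 p\,/\,n\big)
\]
for every $s$-sparse signal, even when $\Sigma$ is singular. A bound of the same form holds on a two dimensional grid under an \emph{area law}, a condition that permits long range correlation and leaves short range correlation unrestricted. In three dimensions we obtain $s^2$ in place of $s$, and we do not know whether this can be improved.

\subsection{Spatial Correlation}

Take a square of side $L$ and remove a border of width $\ell$. The area law asks that what remains be correlated with the outside of the square in only about $L/\ell$ directions, one for each $\ell\times\ell$ patch of the border. These correlations may be arbitrarily close to one. We use the law to find a well conditioned basis in which each feature is sparse. A feature at relative distance $2^{-j}$ from a block boundary needs about $2^j$ basis vectors. A random shift puts it that close with probability about $2^{-j}$, so its expected cost is polylogarithmic.

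The closest earlier work is that of Kelner, Koehler, Meka and Rohatgi \cite{precond}, from whom we take the plan of running the lasso after a sparse factorization of $\Sigma$. Their algorithm needs the graph of $\Sigma^{-1}$ to have small treewidth. A square grid has treewidth $\sqrt p$, and they show that no fixed preconditioner works for certain Markov fields on it. Our assumptions concern $\Sigma$ itself. Later algorithms allow a few outlying eigenvalues \cite{adapt,latents}, whereas a spatial covariance can have order $p$ of them. Other results take the support to be random. This holds for graphlet screening \cite{graphlet}, which exploits sparse Gram matrices, and for \cite{random}, which obtains a $1/\sqrt n$ rate for all designs. To our knowledge, a nearly minimax rate in polynomial time for all sparse signals was not known even for nearest neighbor correlations on a square grid.

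Several ingredients come from other fields. Nested dissection gives planar matrices a Cholesky factor that is sparse on average \cite{george,lrt}, but a signal may sit on its dense columns. Shifting to avoid such columns is the device of \cite{baker,arora}, and keeping points away from boundaries at all scales at once appears in \cite{mn}. Low rank interaction between distant regions underlies multipole methods and hierarchical matrices \cite{gr,hackbusch}. The related factorizations known to us use ellipticity \cite{sso}, or assume that fill-in stays compressible \cite{minden}. Ours needs neither. The term ``area law'' is borrowed from physics \cite{ecp}.

\subsection{fMRI Applications}

Smoothing makes neighboring voxels nearly collinear, to a degree that varies over the brain. Motion and physiology add global factors. Informative voxels tend to cluster, so a uniformly random support is a poor model. Our results allow all three effects. The nearly optimal rate applies to slices, to thin slabs such as the $64\times64\times8$ volumes of \cite{sos}, and to neighbor correlations on a planar cortical mesh. The bounds hold for each subject separately, so subjects may have unrelated covariances. They concern prediction, since individual coefficients need not be identifiable at this level of generality.

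\subsection{Organization}

Section \ref{sec:setup} defines the model and the SDlasso. Section \ref{sec:general} proves the factorization theorem, which does not involve the loss. Section \ref{sec:consis} derives the error bounds, for known and for unknown covariance. Section \ref{sec:examples} verifies the area law for concrete models and compares with the SOSlasso. Four proofs are given in the Appendix.

\section{Shifted Dissection Lasso}
\label{sec:setup}

We observe $y=\Phi x^\star+\eta$, where $\Phi\in\R^{n\times p}$, $p\ge2$, and $\eta\sim\N(0,\sigma^2I)$ is independent of $\Phi$, with $\sigma>0$. In the \emph{fixed design} setting, $\Phi$ is deterministic and $\Sigma=\Phi^T\Phi/n$. In the \emph{Gaussian design} setting, the rows of $\Phi$ are independent $\N(0,\Sigma)$ vectors. The error of $\hat x$ is $\|\hat x-x^\star\|_\Sigma^2$, where $\|x\|_\Sigma^2=x^T\Sigma x$. We write $C$ for absolute constants and $C_d$ for constants that depend only on $d$. Running times count arithmetic operations and singular value decompositions.

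Let $q\ge1$ be the rank of $\Sigma$, and write $\Sigma=\Psi^T\Psi$ with $\Psi=[\psi_1\cdots\psi_p]\in\R^{q\times p}$. For $P\subset[p]$, let $V(P)$ be the span of $\{\psi_v:v\in P\}$. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $E\ominus E'=E\cap E'^{\perp}$.

\begin{definition}
For disjoint $P,P'\subset[p]$, let $\rk_\delta(P,P')$ be the smallest codimension of a subspace of $V(P)$ on which $\|\Pi_{V(P')}w\|\le\delta\|w\|$.
\end{definition}

This is the number of canonical correlations between $P$ and $P'$ that exceed $\delta$. It is monotone in both sets, and is at most the rank of the block $\Sigma_{PP'}$. Throughout, we fix
\[
\eps=1/(40\sqrt p).
\]

For grid data, the features occupy distinct sites $z_v\in\{0,\dots,m-1\}^d$, with $d,m\ge2$. Sites may be empty, and distances are in the $\ell_\infty$ norm. A cube of side $L$ is a translate of $\{0,\dots,L-1\}^d$. The \emph{depth} of a site in a cube $Q$ is its distance from $\Z^d\setminus Q$. We identify a set of sites with the features it contains, and write $Q^{(\ell)}$ for the features of depth at least $\ell$.

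\begin{definition}
$\Sigma$ obeys the \emph{area law} with constant $\gamma\ge1$ if, for every cube $Q$ of side $L$ and every integer $1\le\ell\le L$,
\[
\rk_\eps(Q^{(\ell)},Q^c)\le\gamma\,(L/\ell)^{d-1}.
\]
We call $\Sigma$ \emph{planar} if the graph joining $u\ne v$ whenever $\Sigma_{uv}\neq0$ is planar.
\end{definition}

Both conditions are used through one combinatorial object.

\begin{definition}
A \emph{dissection} consists of layers $\emptyset=F_{-1}\subset F_0\subset F_1\subset\cdots$, the last equal to $[p]$, and a rooted tree $\T_j$ for each $j\ge0$. The nodes of $\T_j$ carry subsets of $[p]$. The root carries $[p]$, the children of a node partition it, and the leaves carry singletons. The dissection has \emph{widths} $r_j\ge1$ at tolerance $\delta$ if
\[
\rk_\delta(Q\cap F_j,Q^c)\le r_j\qquad\text{for every node }Q\text{ of }\T_j .
\]
\end{definition}

For grid data we use the following random dissection. Put $J=\lceil\log_2m\rceil+1$, and translate all sites by one uniform element of $\{0,\dots,2^{J-1}-1\}^d$. Every $\T_j$ is the tree of nonempty dyadic cubes of sides $2^i$, $0\le i\le J$. Let $\ell_i(v)$ be the depth of feature $v$ in its dyadic cube of side $2^i$, and set
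\begin{equation}
\label{eq:layers}
\omega(v)=\max_{0\le i<J}\frac{2^i}{\ell_i(v)},\qquad F_j=\{v:\omega(v)\le2^j\},\quad 0\le j<J.
\end{equation}
The dissection for planar $\Sigma$ uses shifted breadth first layers, and is described in the Appendix. Neither dissection depends on the values of the entries of $\Sigma$.

Given a dissection, we build a matrix $A$ with $p$ columns. For each $j$, visit the nodes $Q$ of $\T_j$ from the leaves upward, and put
\[
E=V(Q\cap F_j),\qquad O=V(Q^c\cup F_{j-1}).
\]
\begin{enumerate}
\item Let $E'\subset E$ be spanned by the right singular vectors of $\Pi_{V(Q^c)}|_E$ with singular value at most $2\eps$.
\item Let $N$ consist of the vectors in $E'$ that are orthogonal to $O\ominus V(Q^c)$.
\item Take the subspace of $N$ orthogonal to all vectors chosen at proper descendants of $Q$ in $\T_j$. Choose an orthonormal basis of it, and give these vectors the \emph{label} $(j,Q)$.
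\item For each such vector $w$, append the row $(w-\Pi_Ow)^T\Psi$ to $A$, with the same label.
\end{enumerate}
The \emph{SDlasso} is the convex program
\begin{equation}
\label{eq:opt}
\hat x\in\arg\min_x\Big\{\frac1{2n}\|y-\Phi x\|_2^2+\lambda_n h(x)\Big\},\qquad h(x)=\|Ax\|_1 .
\end{equation}
Both dissections have polynomially many nodes, so $A$ is computed in polynomial time. The construction needs neither $\gamma$ nor the sparsity.

Table \ref{tab:K} summarizes the bounds we prove on the number of nonzero entries of $Ax^\star$. This number plays the role of the sparsity in the error bound.

\begin{table}[h]
\centering
\begin{tabular}{||l|l|l||}
\hline
\textbf{Covariance} & \textbf{Support of $x^\star$} & \textbf{Order of $\|Ax^\star\|_0$}\\ \hline
planar, any degrees & $s$ features & $s\log^3p$\\ \hline
area law, $d=2$ & $s$ features & $\gamma s\log^3m$\\ \hline
area law, $d=3$ & $s$ features & $\gamma s^2\log^4m$\\ \hline
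area law, $d=3$ & $k$ cubes of $B$ voxels & $kB+\gamma k^2B^{2/3}\log^4m$\\ \hline
\end{tabular}
\caption{Sparsity after the change of variables.}
\label{tab:K}
\end{table}

\section{Sparse Square Roots for General Loss Functions}
\label{sec:general}

Fix a dissection with widths $r_j$ at tolerance $2\eps$, in which each node has at most $c$ children. Let $w_1,w_2,\dots$ be all the vectors chosen in Step 3, and let $O_a$ be the space $O$ at the label of $w_a$. On $N$ we have $\Pi_O=\Pi_{V(Q^c)}$, so Step 1 gives
\begin{equation}
\label{eq:small}
\|\Pi_{O_a}w_a\|\le2\eps=\frac1{20\sqrt p}.
\end{equation}

\begin{lemma}
\label{lem:gram}
At most $p$ vectors are chosen, and their Gram matrix $G$ satisfies $\|G-I\|\le1/9$.
\end{lemma}
\begin{proof}
Consider two chosen vectors. If they belong to the same tree, and their nodes coincide or one descends from the other, they are orthogonal by Step 3. In every other case, one of them lies in the space $O$ of the other. Indeed, if $w_a$ has label $(j,Q)$, then a vector from a disjoint node lies in $V(Q^c)$, and a vector from an earlier layer lies in $V(F_{j-1})$.

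Take any subcollection of at most $2p$ vectors, with Gram matrix $G$. For each $w_a$ in it, \eqref{eq:small} gives
\[
\sum_{b:\,w_b\in O_a}\langle w_a,w_b\rangle^2\le\sum_b\langle\Pi_{O_a}w_a,w_b\rangle^2\le\frac{\|G\|}{400p}.
\]
Summing over $a$ counts each nonorthogonal pair at least once, so $\|G-I\|_F^2\le\|G\|/100$. Thus $t=\|G-I\|$ obeys $t^2\le(1+t)/100$, and $t\le1/9$. In particular the subcollection is linearly independent. Since $q\le p$, there cannot be $p+1$ chosen vectors, and the bound applies to the whole collection.
\end{proof}

\begin{lemma}
\label{lem:count}
Exactly $q$ vectors are chosen, and at most $cr_j$ of them have any given label $(j,Q)$.
\end{lemma}
\begin{proof}
Fix $j$. For a node $Q$ of $\T_j$, put $E^-=V(Q\cap F_{j-1})$ and $e(Q)=\dim E-\dim E^-$. Let $\nu(Q)$ count the vectors chosen at $Q$ and its descendants. We claim that
\begin{equation}
\label{eq:sandwich}
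e(Q)-r_j\le\nu(Q)\le e(Q),\qquad\text{and }\nu(Q)=e(Q)\text{ at the root.}
\end{equation}

Since $O=V(Q^c)+E^-$, the space $O\ominus V(Q^c)$ has dimension at most $\dim E^-$. Also, $E'$ has codimension at most $r_j$ in $E$, and $E'=E$ at the root. Hence $\dim N\ge e(Q)-r_j$, and $\dim N\ge e(Q)$ at the root. Step 3 imposes one linear equation on $N$ for each vector at a proper descendant, so $\nu(Q)\ge\dim N$.

For the upper bound, let the columns of $W$ be the $\nu(Q)$ vectors being counted. They lie in $E$, and each of their spaces $O_a$ contains $E^-$. For a unit vector $\alpha$, \eqref{eq:small} and Lemma \ref{lem:gram} give
\[
\|\Pi_{E^-}W\alpha\|\le2\eps\sqrt p=1/20<\|W\alpha\|.
\]
So the range of $W$ has dimension $\nu(Q)$ and meets $E^-$ only in zero. This proves \eqref{eq:sandwich}.

If $Q$ has children $Q_i$, then $E/E^-$ is spanned by the images of the corresponding quotients of the children, so $e(Q)\le\sum_ie(Q_i)$. The number of vectors with label $(j,Q)$ is therefore
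\[
\nu(Q)-\sum_i\nu(Q_i)\le e(Q)-\sum_i\big(e(Q_i)-r_j\big)\le cr_j.
\]
At a leaf it is at most $e(Q)\le1$. Finally, the root of $\T_j$ has $\nu=\dim V(F_j)-\dim V(F_{j-1})$, and these numbers sum to $q$.
\end{proof}

The two lemmas yield the structural result on which the paper rests.

\begin{theorem}
\label{th:root}
The matrix $A$ has $q$ linearly independent rows, and:
\begin{enumerate}
\item[(i)] $\frac34\Sigma\preceq A^TA\preceq\frac54\Sigma$;
\item[(ii)] at most $cr_j$ rows have label $(j,Q)$, and each vanishes outside $Q\setminus F_{j-1}$;
\item[(iii)] for every $P\subset[p]$, at most $|P|$ rows have a label $(j,Q)$ with $Q\subset P$, counting all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W$ and $U$ be the $q\times q$ matrices with columns $w_a$ and $u_a=w_a-\Pi_{O_a}w_a$, so that $A=U^T\Psi$. By \eqref{eq:small}, $\|U-W\|\le1/20$. By Lemma \ref{lem:gram}, the singular values of $U$ then lie in $[0.89,1.11]$. This gives (i) and the independence of the rows. For (ii), use Lemma \ref{lem:count}, and note that $u_a$ is orthogonal to $O_a$, which contains $\psi_v$ for every $v\in Q^c\cup F_{j-1}$. For (iii), the corresponding $w_a$ are independent vectors in $V(P)$.
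\end{proof}

The zeros in (ii) are exact, although the widths only count correlations above a tolerance. This matters because a signal of unit variance can have enormous coefficients, which would amplify any small entry of $A$. We now count the rows that a signal can reach.

\begin{lemma}
\label{lem:grid}
Let $\Sigma$ obey the area law. The dissection \eqref{eq:layers} has widths $r_j=\gamma2^{j(d-1)}$ at tolerance $\eps$. If $x^\star$ is supported in $k$ possibly overlapping cubes of side $b\le m$, then with probability at least $0.96$ over the shift,
\begin{equation}
\label{eq:K}
\|Ax^\star\|_0\le C_d\Big[kb^d+\gamma J^2\big(k(b+J)\big)^{d-1}\Big].
\end{equation}
\end{lemma}
\begin{proof}
If $Q$ has side $2^i$ with $i<J$, then $Q\cap F_j\subset Q^{(\ell)}$ for $\ell=\max(1,2^{i-j})$. The area law gives the stated width. The root imposes no constraint.

Let $S$ be one of the $k$ cubes, which we may assume contains a feature, and put $\omega_S=\max_{v\in S}\omega(v)$. We count the rows that do not vanish on $S$. Let $i_0=\lceil\log_2b\rceil$. For each $i\ge i_0$, $S$ meets at most $2^d$ dyadic cubes of side $2^i$. By Theorem \ref{th:root}(iii), nodes of side at most $2^{i_0}$ contribute at most $(4b)^d$ rows. At most $2^dJ$ larger nodes meet $S$. By (ii), a row of layer $j$ vanishes on $S$ unless $2^j\le2\omega_S$. So each larger node contributes at most
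\[
\sum_{j:\,2^j\le2\omega_S}2^d\gamma2^{j(d-1)}\le4^d\gamma\,\omega_S^{d-1}
\]
rows. Therefore
\begin{equation}
\label{eq:rows}
\|Ax^\star\|_0\le k(4b)^d+8^d\gamma J\sum_S\omega_S^{d-1}.
\end{equation}

Let $t\ge1$. If $\omega_S>t$, then for some $i<J$ with $2^i>t$, a site of $S$ has depth less than $2^i/t$. In some coordinate, that site falls in a fixed cyclic interval of at most $2^{i+1}/t$ residues modulo $2^i$. The shift is uniform modulo $2^i$, so for given $i$ this has probability at most $d(2/t+b2^{-i})$. Summing over $i$,
\[
\Pr(\omega_S>t)\le\Lambda/t,\qquad\Lambda=2d(J+b).
\]
Put $t_0=50k\Lambda$. With probability at least $0.98$, every $\omega_S$ is at most $t_0$. Since $\omega_S\le2^J$,
\[
\E\min(\omega_S,t_0)^{d-1}\le1+(d-1)\Lambda\int_1^{\min(t_0,2^J)}t^{d-3}\,dt\le3\Lambda Jt_0^{d-2}.
\]
By Markov's inequality, $\sum_S\min(\omega_S,t_0)^{d-1}\le3Jt_0^{d-1}$ with probability at least $0.98$. On both events, \eqref{eq:rows} gives \eqref{eq:K}.
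\end{proof}

\begin{lemma}
\label{lem:planar}
If $\Sigma$ is planar, one can sample a dissection in polynomial time, from the graph alone, such that each column of $A$ has at most $C\log^3p$ nonzero entries in expectation.
\end{lemma}

The proof again balances a width of order $2^j$ against a probability of order $2^{-j}$, and is given in the Appendix.

These results are a change of variables, valid for any loss that depends on $x$ through $\Phi x$, including the logistic loss. By Theorem \ref{th:root}(i), $A$ and $\Sigma$ have the same kernel, so $\Phi x=(\Phi A^+)(Ax)$ almost surely, where $A^+$ is the pseudoinverse. The new features $\Phi A^+$ have a well conditioned covariance, and the new coefficient vector $Ax^\star$ is sparse.

\section{Consistency of SDlasso with Squared Error Loss}
\label{sec:consis}

We use the standard guarantee for the lasso on a well conditioned design. It follows from \cite[Corollary 2]{Mest}, together with the restricted eigenvalue bound of \cite{rwy} in the Gaussian case.

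\begin{lemma}
\label{lem:lasso}
Let $y=Z\beta+\eta$, where $Z\in\R^{n\times q}$, $q\le p$, and $\beta$ has at most $K\ge1$ nonzero entries. Let $\frac18I\preceq\Gamma\preceq8I$. Suppose either that $Z^TZ/n=\Gamma$, or that $Z$ has independent $\N(0,\Gamma)$ rows and $n\ge CK\log p$. For a suitable absolute constant $C_0$, the lasso with $\lambda_n=C_0\sigma\sqrt{\log p/n}$ satisfies $\|\hat\beta-\beta\|_2^2\le C\sigma^2K\log p/n$ with probability at least $0.99$.
\end{lemma}

We keep this value of $\lambda_n$ from now on.

\begin{lemma}
\label{lem:transfer}
Let $A$ be a fixed matrix with independent rows, with $\frac18\Sigma\preceq A^TA\preceq8\Sigma$ and $\|Ax^\star\|_0\le K$. For Gaussian design, assume $n\ge CK\log p$. With probability at least $0.99$, every solution of \eqref{eq:opt} satisfies $\|\hat x-x^\star\|_\Sigma^2\le C\sigma^2K\log p/n$.
\end{lemma}
\begin{proof}
The rows of $\Phi$ lie in the range of $\Sigma$, which is the row space of $A$. Thus $\Phi=ZA$ with $Z=\Phi A^+$. Since $A$ is onto, $A\hat x$ solves the lasso with design $Z$, for which the true vector is $Ax^\star$. Since $AA^+=I$, the matrix $\Gamma=(A^+)^T\Sigma A^+$ lies between $I/8$ and $8I$. Apply Lemma \ref{lem:lasso}, and use $\|\hat x-x^\star\|_\Sigma^2\le8\|A\hat x-Ax^\star\|_2^2$.
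\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let $\Sigma$ be known, with no restriction on its eigenvalues. Assume one of the following.
\begin{enumerate}
\item[(a)] $\Sigma$ is planar, $x^\star$ is $s$-sparse, and $K=Cs\log^3p$.
\item[(b)] $\Sigma$ obeys the area law, $x^\star$ is supported in $k$ cubes of side $b$, and $K$ is the right side of \eqref{eq:K}. For any $s$-sparse $x^\star$, one may take $K=C_d\,\gamma\,s^{d-1}J^{d+1}$.
\end{enumerate}
For Gaussian design, assume also that $n\ge CK\log p$. Then, with probability at least $0.95$ over the shift and the data, the SDlasso satisfies
\begin{equation}
\label{eq:main}
\|\hat x-x^\star\|_\Sigma^2\le C\,\frac{\sigma^2K\log p}{n}.
\end{equation}
\end{theorem}
\begin{proof}
We have $\|Ax^\star\|_0\le K$ with probability at least $0.96$. In case (a) this follows from Lemma \ref{lem:planar} and Markov's inequality. In case (b) it is Lemma \ref{lem:grid}, with $k=s$ and $b=1$ for the last assertion. Condition on the shift, and apply Theorem \ref{th:root}(i) and Lemma \ref{lem:transfer}.
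\end{proof}

The identity matrix satisfies both hypotheses, and for it no estimator improves on the order $\sigma^2s\log(p/s)/n$ \cite{minimax}. So \eqref{eq:main} is minimax optimal up to logarithms over planar covariances, and over the area law class with $d=2$ and bounded $\gamma$. Unlike Theorem 4.3 of \cite{sos}, it contains neither an RSC constant nor a largest singular value.

The regularizer depends on $\Sigma$, which is usually unknown for a random design. The next theorem shows that the cost of estimating it is also free of the conditioning.

\begin{theorem}
\label{th:unknown}
Consider the Gaussian design setting of Theorem \ref{th:main}, with $\Sigma$ unknown and only its graph or the sites known. A polynomial time estimator satisfies \eqref{eq:main} with probability at least $0.9$ in each of the following cases.
\begin{enumerate}
\item[(i)] There are $Cp^2$ additional unlabeled samples from $\N(0,\Sigma)$.
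\item[(ii)] There are no additional samples, but $\Sigma_{uv}=0$ whenever $\|z_u-z_v\|_\infty>R$, the vector $x^\star$ is $s$-sparse, and $n\ge C_d(sR)^d+CK\log p$. Here the integers $R,s\ge1$ are known, and $\gamma=C_dR^d$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. For the full area law class, some side information appears necessary if $n$ is to be nearly linear in $s$. Under a low degree conjecture, unknown covariances of the form identity minus rank one force efficient algorithms to use nearly $s^2$ samples \cite{latents,bdt}. These matrices obey the area law with $\gamma=1$.

\section{Examples and Comparisons}
\label{sec:examples}

\subsection{Covariances that Obey the Area Law}

Say that a matrix $M$ has \emph{far rank $g$ at accuracy $\xi$} if the following holds for every integer $t\ge1$. Whenever $P$ lies in a cube of side $t$ and $P'$ is at distance at least $t$ from $P$, the block $M_{PP'}$ is within $\xi$, in operator norm, of a matrix of rank at most $g$. Far ranks and accuracies add when matrices are added.

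\begin{lemma}
\label{lem:far}
If $\Sigma$ has far rank $g\ge1$ at accuracy $\xi\ge0$, then $\Sigma+\tau I$ obeys the area law with $\gamma=d2^{d+1}g$, for every $\tau\ge40p\xi$.
\end{lemma}

A covariance of range $R$ has far rank $R^d$ at accuracy zero: the block vanishes if $t>R$, and has at most $R^d$ rows otherwise. So it obeys the area law with $\gamma=C_dR^d$, with no stationarity assumption. A slab of $u$ slices can be flattened by laying each column of voxels out in a square of side $\lceil\sqrt u\rceil$. This gives a two dimensional problem with $\gamma=O(R^2u)$.

For long range correlation, call a kernel $f$ \emph{smooth off the diagonal} if, for some $c_0\ge1$ and all multi-indices $\alpha$,
\[
|\partial_z^\alpha f(z,z')|\le\alpha!\,c_0^{|\alpha|+1}\|z-z'\|_\infty^{-|\alpha|}\qquad\text{whenever }\|z-z'\|_\infty\ge1/2 .
\]
Decaying power laws are the standard examples \cite{hackbusch}.

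\begin{corollary}
\label{cor:mixed}
Consider a Gaussian design with $\Sigma=M_1+M_2+M_3$, where the summands need not be positive semidefinite. Suppose that $|(M_1)_{uv}|\le e^{-\|z_u-z_v\|_\infty/R}$ with $R\ge1$, that $(M_2)_{uv}=f(z_u,z_v)$ for $u\ne v$ with $f$ smooth off the diagonal, and that $M_3$ has rank $r$. Let $\rho\ge\|x^\star\|_2$ be known. After a small independent noise is added to the features, Theorem \ref{th:main}(b) holds with probability at least $0.94$ and
\[
\gamma=C_{d,c_0}\Big(r+\big(R\log(2+pn\rho/\sigma)\big)^d\Big).
\]
\end{corollary}

\subsection{Comparison with the SOSlasso}

The dependence of the regularizer on $\Sigma$ cannot be dropped. The following example is a version of a known one for the lasso \cite{precond}. It applies to the SOSlasso with any fixed groups and weights.

\begin{proposition}
\label{prop:fail}
Let $h$ in \eqref{eq:opt} be any fixed norm, and let $n\le p-2$. There are a covariance with unit diagonal and one correlated pair, and a $2$-sparse $x^\star$ with $\|x^\star\|_\Sigma=1$, with the following property. Under Gaussian design, with probability at least $0.9$, every solution for every $\lambda_n>0$ has $\|\hat x-x^\star\|_\Sigma\ge1/2$.
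\end{proposition}
\begin{proof}
Let $g_1,\dots,g_p$ be independent standard normals. Feature $2$ is $g_1\cos\theta+g_2\sin\theta$, and every other feature $v$ is $g_v$. Take $x^\star=(-\cot\theta,1/\sin\theta,0,\dots,0)$, so the signal is $g_2$. Almost surely, some $x'$ supported on $\{3,\dots,p\}$ solves $\Phi x'=y$, and it can be chosen without reference to $\theta$. Optimality gives $h(\hat x)\le h(x')$. Hence $|\hat x_2|$ is bounded by a finite random variable that depends on neither $\theta$ nor $\lambda_n$. The component of the error along $g_2$ is $\hat x_2\sin\theta-1$, so a small enough $\theta$ proves the claim.
\end{proof}

This covariance is planar. For constant $\sigma$, the SDlasso is therefore accurate on it with $O(\log^4p)$ samples, while the fixed norm needs at least $p-1$.

\section{Conclusions and Extensions}

For planar covariances, and for two dimensional ones that obey the area law, sparse regression can be solved in polynomial time at nearly the minimax rate without restricted strong convexity. Shifted blocks of voxels, used in \cite{sos} to describe the signal, also serve to undo the correlation of the features. Three questions remain. We do not know whether the exponent $d-1$ is necessary for $d\ge3$. In two dimensions, Theorem \ref{th:unknown}(ii) needs order $s^2$ samples before its nearly linear rate applies, and this threshold may be reducible. Finally, the SDlasso promotes sparsity of $A\hat x$ rather than of $\hat x$, and its value for localizing brain activity has yet to be tested on data.

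\small

\normalsize

\section{Appendix}

\subsection{Proofs of Lemmas and other Results}

\subsubsection{Proof of Lemma \ref{lem:planar}}

We use two standard facts \cite{baker,eppstein}. First, any $t$ consecutive breadth first layers of a connected planar graph induce a subgraph with a tree decomposition of width at most $3t+1$, computable in polynomial time. Second, given a decomposition of width $w$, every induced subgraph on a set $Q$ has an efficiently computable \emph{separator} of at most $w+1$ vertices whose removal leaves components of size at most $|Q|/2$.

Let $H$ be the graph of $\Sigma$. Pick a root in each component, and let $\ell(v)$ be the distance from $v$ to its root. Put $J=\lceil\log_2p\rceil$, and draw $a$ uniformly from $\{0,\dots,2^J-1\}$. Define
\[
F_j=\{v:\ \ell(v)+a\not\equiv0,-1\pmod{2^j}\}\quad(0\le j<J),\qquad F_J=[p].
\]
These sets increase with $j$, and $\Pr(v\notin F_{j-1})\le4\cdot2^{-j}$ for $0\le j\le J$.

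For $j<J$, obtain $H_j$ from $H$ by deleting the edges whose ends have different values of $\lfloor(\ell+a)/2^j\rfloor$. Put $H_J=H$. A deleted edge has both ends outside $F_j$. Each component of $H_j$ lies in at most $2^j$ consecutive layers, so $H_j$ has a decomposition of width at most $3\cdot2^j+1$.

Build $\T_j$ from the root down. At a node $Q$ with $|Q|\ge2$, take a separator of $H_j[Q]$. Its vertices, taken singly, and the remaining components divide $Q$ into pieces of size at most $|Q|/2$. Group the pieces into two children of size at most $2|Q|/3$. To do so, take one piece of size at least $|Q|/3$ if there is one, and otherwise collect pieces until that size is reached. Every edge of $H_j$ between the children touches the separator. The tree has depth at most $D=\lceil\log_{3/2}p\rceil$.

Every edge of $H$ from $Q\cap F_j$ to $Q^c$ belongs to $H_j$, and so touches the separator of a proper ancestor of $Q$. Thus the nonzero entries of $\Sigma_{Q\cap F_j,Q^c}$ are covered by $D(3\cdot2^j+2)$ rows and columns. The dissection therefore has widths $r_j=5D2^j$ at every tolerance. A feature belongs to at most $D+1$ nodes of each tree. By Theorem \ref{th:root}(ii), the expected number of nonzero entries in column $v$ is at most
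\[
\sum_{j=0}^J\Pr(v\notin F_{j-1})\,(D+1)\,2r_j\le40(J+1)D(D+1)\le C\log^3p. \tag*{\qed}
\]

\subsubsection{Proof of Theorem \ref{th:unknown}}

We use the following bound \cite[Theorem 4.6.1]{vershynin}, applied on the range of the covariance. For $0<\zeta<1$, the empirical second moment matrix of $C\zeta^{-2}(u+\log(2/\delta))$ centered Gaussian samples in $\R^u$ lies between $1-\zeta$ and $1+\zeta$ times the covariance, with probability at least $1-\delta$.

(i) Take $\zeta=\eps/2$. With probability at least $0.99$, the unlabeled data give $(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma$. The two matrices then define inner products on the same space $\R^p/\ker\Sigma$, with the same subspaces $V(P)$. If two vectors have correlation at most $\eps$ in absolute value under $\Sigma$, then under $\hat\Sigma$ they have at most $(\eps+\zeta)/(1-\zeta)\le2\eps$. So widths for $\Sigma$ at tolerance $\eps$ are widths for $\hat\Sigma$ at tolerance $2\eps$.

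Build $A$ from $\hat\Sigma$, using the same dissection as before. Theorem \ref{th:root} applies to $\hat\Sigma$. The counts in Lemmas \ref{lem:grid} and \ref{lem:planar} use only its parts (ii) and (iii), and are unchanged. Lemma \ref{lem:transfer} finishes the proof.

(ii) Let $L=100dsR$. Shift the sites uniformly modulo $L$, and discard each feature that has a coordinate in $\{0,\dots,R-1\}$ modulo $L$. The support of $x^\star$ survives with probability at least $1-sdR/L=0.99$. The remaining features form boxes of at most $L^d$ sites at mutual distance greater than $R$. Their covariance $\Sigma'$ is thus block diagonal.

Estimate each block from the first half of the rows of $\Phi$, and let $\hat\Sigma$ be the resulting block diagonal matrix. A union bound over the at most $p$ nonempty boxes gives $\frac23\Sigma'\preceq\hat\Sigma\preceq\frac32\Sigma'$ with probability at least $0.99$. Now find a symmetric $\tilde\Sigma$ of range $R$ with
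\[
\tfrac12\hat\Sigma\preceq\tilde\Sigma\preceq2\hat\Sigma .
\]
This is a semidefinite program that $\Sigma'$ satisfies. To see that it is well posed, write $\tilde\Sigma=\hat\Sigma^{1/2}Y\hat\Sigma^{1/2}$, with $Y$ acting on the column space of $\hat\Sigma$. The zero pattern confines $Y$ to a linear space. Within that space, the feasible set has operator norm at most $2$ and contains a ball of radius $1/6$. So the ellipsoid method solves it in polynomial time.

We get $\frac13\Sigma'\preceq\tilde\Sigma\preceq3\Sigma'$, and $\tilde\Sigma$ obeys the area law with $\gamma=C_dR^d$ by Lemma \ref{lem:far}. Build $A$ from $\tilde\Sigma$ with a fresh shift. Then $\frac14\Sigma'\preceq A^TA\preceq4\Sigma'$, and Lemma \ref{lem:grid} bounds $\|Ax^\star\|_0$. Apply Lemma \ref{lem:transfer} to the retained features and the second half of the sample, and set the discarded coefficients to zero. The failure probabilities sum to at most $0.07$. \qed

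\subsubsection{Proof of Lemma \ref{lem:far}}

Fix a cube $Q$ of side $L$ and an integer $\ell$. For $t=\ell,2\ell,4\ell,\dots$ up to $L$, consider the sites of depth in $[t,2t)$. They lie in $2d$ slabs of thickness $t$. So they can be partitioned into at most $2d(2L/t)^{d-1}$ pieces, each inside a cube of side $t$ and at distance at least $t$ from $Q^c$. Since $d\ge2$, the total number of pieces over all $t$ is at most $d2^{d+1}(L/\ell)^{d-1}$. At most $p$ of them contain a feature.

Write $P=Q^{(\ell)}$ and $P'=Q^c$. Stacking the low rank approximations of the pieces shows that $\Sigma_{PP'}$ is within $\xi\sqrt p$ of a matrix of rank at most $\gamma(L/\ell)^{d-1}$. If $\xi=0$, this proves the lemma. Otherwise $\tau>0$, and the canonical correlations under $\Sigma+\tau I$ are the singular values of
\[
(\Sigma_{PP}+\tau I)^{-1/2}\,\Sigma_{PP'}\,(\Sigma_{P'P'}+\tau I)^{-1/2}.
\]
All but $\gamma(L/\ell)^{d-1}$ of them are at most $\xi\sqrt p/\tau\le\eps$. \qed

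\subsubsection{Proof of Corollary \ref{cor:mixed}}

Put $\tau=\sigma^2/(2500n\rho^2)$ and $\xi=\min\{1,\tau/(40p)\}$. We bound the far rank of each summand. That of $M_3$ is at most $r$, at accuracy zero.

Let $R'=R\log(2p/\xi)$. If $t>R'$, the block of $M_1$ has entries at most $\xi/(2p)$, and so has norm at most $\xi/2$. Otherwise it has at most $R'^d$ rows. So $M_1$ has far rank $R'^d$ at accuracy $\xi/2$.

For $M_2$, split $P$ into at most $(5dc_0)^d$ parts of diameter at most $t/(4dc_0)$. On each part, expand $f(\cdot,z')$ about one of its sites, keeping the terms of total degree less than $u$. The convex hull of the part stays at distance at least $t/2$ from each $z'\in P'$. The Taylor remainder is therefore at most
\[
d^u\,c_0^{u+1}\,(2/t)^u\,\big(t/(4dc_0)\big)^u=c_02^{-u}.
\]
The expansion has rank at most $u^d$ on each part. With $u=\lceil\log_2(2pc_0/\xi)\rceil$, it follows that $M_2$ has far rank $(5dc_0u)^d$ at accuracy $\xi/2$. By Lemma \ref{lem:far}, $\Sigma+\tau I$ obeys the area law with the stated $\gamma$.

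Let $\Phi'=\Phi+\sqrt\tau\,\Xi$, where $\Xi$ has independent standard normal entries. Run the SDlasso on $(\Phi',y)$ with covariance $\Sigma+\tau I$. Theorem \ref{th:main} would apply if the response were $y'=\Phi'x^\star+\eta$. Given $\Phi$ and $\Xi$, the Kullback--Leibler divergence between the laws of $y$ and $y'$ is $\tau\|\Xi x^\star\|^2/(2\sigma^2)$, whose mean is at most $n\tau\rho^2/(2\sigma^2)$. By Pinsker's inequality, $(\Phi',y)$ and $(\Phi',y')$ are within $\sqrt{n\tau}\,\rho/(2\sigma)=0.01$ in total variation. The conclusion thus transfers with probability at least $0.94$, and $\|\cdot\|_\Sigma\le\|\cdot\|_{\Sigma+\tau I}$ completes the proof. \qed

\end{document}
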